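# A Short Proof of the Characteristic Delay Bound for Change Detection in On-Off Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a channel that follows a two-state continuous time Markov chain whose known, positive transition rates change at an unknown time. Lindståhl, Proutiere and Johnsson showed that an agent with average run length to false alarm at least $\gamma$ needs a worst case delay of at least $(d(0)+o(1))\log\gamma$, where $d(0)$ is the characteristic delay of the model. Their proof invokes Lai's general information bound. We give a direct proof, which applies Jensen's inequality once and integrates over the change time. It is non-asymptotic, covers every measurement policy, and holds for Pollak's delay as well as Lorden's. The same argument recovers their delay bound for static policies, and gives their bound on measurement volume after passing to a convex envelope. An example shows that the envelope cannot be omitted.**

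***Index Terms*—Change point detection, sequential analysis, Markov chains, lower bounds, dynamic spectrum access.**

## I. Introduction

A spectrum access algorithm that is tuned to one traffic pattern must learn quickly when the pattern changes. More frequent sensing helps only up to a point, since even the complete record of a channel carries a finite amount of information per unit time. The main result of Lindståhl, Proutiere and Johnsson [1, Prop. 1] makes this precise for on-off models. An agent that sees every transition, and raises false alarms no more than once per $\gamma$ time units on average, needs a delay of at least about $d(0)\log\gamma$.

The proof in [1] passes to the sequence of holding times, applies a theorem of Lai [2], and converts numbers of transitions back to physical time. Most of the work therefore lies inside Lai's theorem. In this paper we prove the result from the path likelihood of the chain.

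Our contributions are as follows. (1) We prove [1, Prop. 1] in full, with an explicit error term and for every agent, whether or not it sees the whole path. The complete argument consists of the first two proofs in Appendix A. (2) We reuse the argument for agents that take discrete measurements. This recovers [1, Prop. 3] and gives a convexified form of [1, Prop. 2]. (3) We show that [1, Prop. 2] fails for some rates without this modification. The main proof does not depend on (2) or (3).

## II. Related work

The $\log\gamma$ lower bound goes back to Lorden [3] for i.i.d. data, and was extended to dependent data by Lai [2]. Lai's argument first selects a time window in which a false alarm is unlikely. It then splits the event of an alarm in that window according to the size of the likelihood ratio, and controls one part by a change of measure and the other by a maximal law of large numbers. Finally, the slack parameters are sent to zero. The recent proof of Ram and Ramdas [4], for Pollak's delay [5] and i.i.d. data, follows the same plan. Our proof needs no window, truncation, limit theorem or slack parameter.

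The closest result that we know of is due to Ramdas [6, Prop. 4.7]. For composite i.i.d. models he proves $\Gamma\mu+\log\mu+1\ge\log\gamma$, where $\mu$ is a mean delay and $\Gamma$ an information rate. Our Lemma 1 has the same shape, and an exponential parameter matched to the delay already appears in his proof. His converse, however, assumes false alarm bounds at fixed times, and it restarts the detector to obtain independent copies of the run length. We use only the average run length, and need neither restarts nor independence. Lo and Bloch [7] prove a non-asymptotic relative entropy bound in a Bayesian setting with a geometric change time.

The individual ingredients are classical. Applying Jensen's inequality to a stopped likelihood ratio is Wald's method for bounding the sample size of a test [8]. Weighting change times by the probability of no earlier alarm is familiar from the theory of the Shiryaev–Roberts rule [9]. Wald's identity holds for Markov data up to a bounded correction, as used for sequential tests by Sethi et al. [10]. Our contribution is to combine these ideas so that they replace Lai's argument.

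## III. Preliminaries

**Problem formulation:** The channel $X(t)\in\{0,1\}$ leaves state $i$ at rate $\lambda_i^\infty$ before the change time $\nu$, and at rate $\lambda_i^0$ afterwards. All four rates are positive, and $(\lambda_0^0,\lambda_1^0)\ne(\lambda_0^\infty,\lambda_1^\infty)$. We write $\mathbb P_\nu$ for the resulting law and $\mathbb P_\infty$ for the law without a change. Let $\mathcal G_t$ contain the path up to time $t$ and any independent randomization used by the agent. The laws $\mathbb P_\nu$ and $\mathbb P_\infty$ agree on $\mathcal G_\nu$.

An *agent* is a stopping time $T$ of $(\mathcal G_t)$, the time of the alarm. This includes the perfect knowledge agents of [1]. It also includes *measuring agents*, which observe $X$ only at times $t_1<t_2<\cdots$, finitely many in each bounded interval. Such an agent chooses each waiting time from its earlier measurements and stops at $T=t_N$. We let $n_\nu$ count its measurements up to time $\nu$.

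The false alarm constraint is $\mathbb E_\infty[T]\ge\gamma$. As in [1], the worst case delay and measurement volume are

$$\overline{\mathbb E}[T]=\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu[T-\nu\mid\mathcal H_\nu],\qquad \overline{\mathbb E}[N]=\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu[N-n_\nu\mid\mathcal H_\nu],$$

where $\mathcal H_\nu$ is the agent's pre-change history. For $\nu>0$ with $\mathbb P_\infty(T>\nu)>0$, put $\mathbb E_\nu'=\mathbb E_\nu[\,\cdot\mid T>\nu]$. Pollak's delay is

$$\Delta:=\sup_\nu\mathbb E_\nu'[T-\nu].$$

Since $\{T>\nu\}\in\mathcal H_\nu$, we have $\Delta\le\overline{\mathbb E}[T]$. It is therefore enough to bound $\Delta$ from below.

**Properties of on-off models:** The post-change stationary law is $\pi_i^0=\lambda_{1-i}^0/(\lambda_0^0+\lambda_1^0)$, and $\pi^\infty$ is defined analogously. Set

$$\kappa_i=\lambda_i^0\log\frac{\lambda_i^0}{\lambda_i^\infty}+\lambda_i^\infty-\lambda_i^0,\qquad d(0)=\frac1{\pi_0^0\kappa_0+\pi_1^0\kappa_1},\qquad C(\gamma)=\log\Big(\gamma\sum_i\pi_i^\infty\lambda_i^\infty\Big).$$

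Each $\kappa_i$ is nonnegative and at least one is positive, so $0<d(0)<\infty$. Also, $C(\gamma)=\log\gamma+O(1)$.

We use two textbook facts about jump processes [11]. On $\{\nu<T<\infty\}$, let $A_i$ be the time spent in state $i$ during $(\nu,T]$, and let $J_i$ be the number of jumps out of $i$ in that interval. First, a stay of length $s$ in state $i$ contributes $e^{-\lambda_i s}$ to the path density, and a jump out of $i$ contributes $\lambda_i$. On this event, the density of $\mathbb P_\nu$ with respect to $\mathbb P_\infty$ on $\mathcal G_T$ is thus $e^{L_\nu}$, where

$$L_\nu=\sum_{i=0}^1\Big(J_i\log\frac{\lambda_i^0}{\lambda_i^\infty}+(\lambda_i^\infty-\lambda_i^0)A_i\Big).\tag{1}$$

Second, after the change, the number of jumps out of $i$ minus $\lambda_i^0$ times the time spent in $i$ is a martingale. If $\Delta<\infty$, optional stopping at $T\wedge t$ and monotone convergence give

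$$\mathbb E_\nu'[J_i]=\lambda_i^0\,\mathbb E_\nu'[A_i]<\infty.\tag{2}$$

## IV. Fundamental Limits

An alarm at time $T$ can be a prompt response only to change times in a stretch of length about $\Delta$ before $T$. Yet the agent must respond promptly to every change time in a run of mean length $\gamma$. It should therefore need about $\log(\gamma/\Delta)$ units of information. The following lemma makes this exact.

We call $L_\nu$ a *log-likelihood ratio for $T$* if, for every Borel function $\phi\ge0$,

$$\mathbb E_\infty[\phi(T);\,\nu<T<\infty]=\mathbb E_\nu[\phi(T)e^{-L_\nu};\,\nu<T<\infty].\tag{3}$$

The quantity (1) is one example.

**Lemma 1.** *Let $\mathbb E_\infty[T]\ge\gamma>0$ and $\Delta<\infty$. Suppose that for every $\nu>0$ with $\mathbb P_\infty(T>\nu)>0$, there is an $\mathbb E'_\nu$-integrable log-likelihood ratio $L_\nu$ for $T$ with $\mathbb E_\nu'[L_\nu]\le K$. Then*

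$$\log\gamma\le K+\log\Delta+1.$$

In an on-off model, the jumps alternate between the two directions. This forces the expected time in each state to match the stationary law up to a constant, whatever the stopping rule. Hence $K$ can be taken to be $\Delta/d(0)$ plus a constant, and we obtain the main result.

**Proposition 1.** *Any agent with $\mathbb E_\infty[T]\ge\gamma>0$ and $\Delta<\infty$ satisfies*

$$\log\gamma\le\frac{\Delta}{d(0)}+\log\Delta+1+\frac{|\kappa_0-\kappa_1|}{\lambda_0^0+\lambda_1^0}.\tag{4}$$

*Consequently, as $\gamma\to\infty$, every agent with $\mathbb E_\infty[T]\ge\gamma$ satisfies*

$$\overline{\mathbb E}[T]\ge\Delta\ge d(0)\big(\log\gamma-\log\log\gamma-O(1)\big)=(d(0)+o(1))\,C(\gamma),\tag{5}$$

*where the error terms depend only on the rates and on $\gamma$.*

Inequality (5) contains [1, Prop. 1]. All proofs are given in Appendix A.

## V. Limits for Measurement Policies

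Let $p_{ij}^0(s)$ and $p_{ij}^\infty(s)$ be the transition probabilities over a time $s>0$. After the change, the probability of finding the opposite state is

$$q_i(s):=p_{i,1-i}^0(s)=\pi_{1-i}^0\big(1-e^{-(\lambda_0^0+\lambda_1^0)s}\big),\tag{6}$$

and the pre-change formula is analogous. Let $D_i(s)$ be the Kullback–Leibler divergence of $p^0_{i\cdot}(s)$ from $p^\infty_{i\cdot}(s)$.

A static policy $\boldsymbol\tau=(\tau_0,\tau_1)$ waits for time $\tau_i>0$ after observing $i$. Its post-change stationary law is $\pi_i^0(\boldsymbol\tau)\propto1/q_i(\tau_i)$. Its information and waiting time per measurement are

$$I(\boldsymbol\tau)=\sum_i\pi_i^0(\boldsymbol\tau)D_i(\tau_i),\qquad\overline\tau^0(\boldsymbol\tau)=\sum_i\pi_i^0(\boldsymbol\tau)\tau_i.$$

As in [1], let $I_{\max}(\beta)$ be the supremum of $I(\boldsymbol\tau)$ subject to $\overline\tau^0(\boldsymbol\tau)\le\beta I(\boldsymbol\tau)$. We call $\beta$ *feasible* if some static policy meets this constraint.

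### A. Lower bounds

Any linear bound on the information of static policies carries over to adaptive ones.

**Proposition 2.** *Let $W_0,W_1\subseteq(0,\infty)$ be nonempty, and let $a,b\ge0$ satisfy $I(\boldsymbol\tau)\le a\overline\tau^0(\boldsymbol\tau)+b$ on $W_0\times W_1$. Consider a measuring agent whose waiting time after observing $i$ always lies in $W_i$. If $\mathbb E_\infty[T]\ge\gamma>0$ and $\overline{\mathbb E}[T],\overline{\mathbb E}[N]<\infty$, then*

$$\log\gamma\le a\,\overline{\mathbb E}[T]+b\,\overline{\mathbb E}[N]+\log\overline{\mathbb E}[T]+c,$$

*where $c$ depends only on the rates, $W_0$, $W_1$, $a$ and $b$.*

For feasible $\beta$, let $G(\beta)$ be the supremum of $u-v\beta$ over all $u>0$ and $v\ge0$ such that $u-v\beta'\le1/I_{\max}(\beta')$ for every feasible $\beta'$. This is the lower convex envelope of $1/I_{\max}$.

**Proposition 3.** *Consider measuring agents with $\mathbb E_\infty[T]\ge\gamma$, as $\gamma\to\infty$.*

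*(i) If they use a fixed static policy with $I(\boldsymbol\tau)>0$, then $\overline{\mathbb E}[T]\ge(\overline\tau^0(\boldsymbol\tau)/I(\boldsymbol\tau)+o(1))\log\gamma$.*

*(ii) If $\overline{\mathbb E}[T]\le\beta C(\gamma)$ for a fixed feasible $\beta$, then $\overline{\mathbb E}[N]\ge(G(\beta)+o(1))C(\gamma)$.*

Part (i) is [1, Prop. 3]. Part (ii) is [1, Prop. 2] with $G$ in place of $1/I_{\max}$. The proof in [1] asserts that $I_{\max}$ is concave. When this holds, $1/I_{\max}$ is convex and nonincreasing, so the two bounds agree in the interior of the feasible range.

### B. The envelope is needed

In general, an agent can beat every static policy by alternating between waiting times.

**Proposition 4.** *There are positive rates and an $\eta>0$ with the following properties. The value $\beta=1/2$ is feasible and $1/I_{\max}(1/2)\ge2$. For every large $\gamma$, some measuring agent nevertheless satisfies*

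$$\mathbb E_\infty[T]\ge\gamma,\qquad\overline{\mathbb E}[T]\le\tfrac12C(\gamma),\qquad\overline{\mathbb E}[N]\le(2-\eta)C(\gamma).$$

Thus [1, Prop. 2] does not hold for all rates as stated.

## VI. Conclusion

The characteristic delay bound follows from one application of Jensen's inequality, one integral over the change time, and the fact that the jumps of an on-off channel alternate. The same steps give lower bounds for adaptive measurement policies. We have not addressed the upper bounds of [1], and we do not claim that the $\log\log\gamma$ term in (5) is sharp. Since Lemma 1 does not use the Markov property, it may also be useful for several channels or for other models of occupancy.

## References

[1] S. Lindståhl, A. Proutiere, and A. Johnsson, "Measurement-efficient dynamics change detection in on-off models for dynamic spectrum access," in *IFIP Networking*, 2025.

[2] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Transactions on Information Theory*, vol. 44, no. 7, pp. 2917–2929, 1998.

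[3] G. Lorden, "Procedures for reacting to a change in distribution," *Annals of Mathematical Statistics*, vol. 42, no. 6, pp. 1897–1908, 1971.

[4] A. Ram and A. Ramdas, "Asymptotically optimal sequential change detection for bounded means," arXiv:2602.05272, 2026.

[5] M. Pollak, "Optimal detection of a change in distribution," *Annals of Statistics*, vol. 13, no. 1, pp. 206–227, 1985.

[6] A. Ramdas, "A complete characterization of sequential testability and change detectability in i.i.d. models," arXiv:2609.05752, 2026.

[7] Y.-F. Lo and M. R. Bloch, "Covert Bayesian quickest change detection," arXiv:2605.16140, 2026.

[8] A. Wald, *Sequential Analysis*. Wiley, 1947.

[9] M. Pollak and A. G. Tartakovsky, "Optimality properties of the Shiryaev–Roberts procedure," *Statistica Sinica*, vol. 19, pp. 1729–1739, 2009.

[10] A. Sethi, K. S. Sagar, S. Agrawal, D. Basu, and P. N. Karthik, "Asymptotically optimal sequential testing with Markovian data," arXiv:2602.17587, 2026.

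[11] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

## Appendix A: Proofs

*Proof of Lemma 1.* Since $\mathbb E_\infty[T]>0$, we have $\Delta>0$. Fix $\nu>0$ with $\mathbb P_\nu(T>\nu)=\mathbb P_\infty(T>\nu)>0$. As $\Delta<\infty$, the alarm time is $\mathbb P_\nu$-almost surely finite. By (3) and Jensen's inequality,

$$\mathbb E_\infty\big[e^{-(T-\nu)/\Delta};\,\nu<T<\infty\big]=\mathbb P_\infty(T>\nu)\,\mathbb E_\nu'\big[e^{-(T-\nu)/\Delta-L_\nu}\big]\ge\mathbb P_\infty(T>\nu)\,e^{-1-K}.$$

The inequality between the outer terms is trivial when $\mathbb P_\infty(T>\nu)=0$. Integrate it over $\nu>0$. By Tonelli's theorem, the left side gives at most $\Delta$, because $\int_0^Te^{-(T-\nu)/\Delta}\,d\nu\le\Delta$. The right side gives $\mathbb E_\infty[T]\,e^{-1-K}$. Hence $\gamma\le\Delta e^{1+K}$. □

*Proof of Proposition 1.* Fix $\nu$ as above. Put $\alpha_i=\mathbb E_\nu'[A_i]$ and $\delta=\alpha_0+\alpha_1\le\Delta$. Jumps out of $0$ and out of $1$ alternate, so $|J_0-J_1|\le1$. By (2),

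$$(\lambda_0^0+\lambda_1^0)\,|\alpha_0-\pi_0^0\delta|=|\lambda_0^0\alpha_0-\lambda_1^0\alpha_1|=\big|\mathbb E_\nu'[J_0-J_1]\big|\le1.$$

By (1) and (2), $L_\nu$ is integrable and

$$\mathbb E_\nu'[L_\nu]=\kappa_0\alpha_0+\kappa_1\alpha_1=\frac{\delta}{d(0)}+(\kappa_0-\kappa_1)(\alpha_0-\pi_0^0\delta)\le\frac{\Delta}{d(0)}+\frac{|\kappa_0-\kappa_1|}{\lambda_0^0+\lambda_1^0}.$$

Lemma 1 now gives (4). If $\Delta\ge d(0)\log\gamma$, then (5) is immediate. Otherwise $\log\Delta\le\log\log\gamma+\log d(0)$, and (5) follows from (4). □

This completes the proof of the main result. The remaining proofs concern Section V.

*Proof of Proposition 2.* Define

$$c_i=\sup_{s\in W_i}\frac{D_i(s)-as-b}{q_i(s)}.$$

Since $\pi_i^0(\boldsymbol\tau)\propto1/q_i(\tau_i)$, the hypothesis says that $c_0+c_1\le0$. In particular, both numbers are finite.

On $\{T>\nu\}$, let $m=N-n_\nu$ and $Y_0=X(\nu)$, and let $Y_1,\dots,Y_m$ be the post-change measurements. Let $s_k$ be the time between $Y_{k-1}$ and $Y_k$, so that $\sum_ks_k=T-\nu$. Given $\mathcal G_\nu$, the waiting times and the decision to stop are determined by these measurements. By the Markov property, (3) therefore holds with

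$$L_\nu=\sum_{k=1}^m\log\frac{p^0_{Y_{k-1}Y_k}(s_k)}{p^\infty_{Y_{k-1}Y_k}(s_k)}.$$

By (6), each ratio $p^0_{ij}(s)/p^\infty_{ij}(s)$ is continuous and positive, with positive finite limits at $0$ and $\infty$. So the summands are bounded in absolute value by a constant $B$.

For $k\ge2$, on $\{m\ge k,\ Y_{k-1}=i\}$ we have $s_k\in W_i$. The conditional mean of the $k$-th summand is then

$$D_i(s_k)\le as_k+b+c_iq_i(s_k),$$

and $q_i(s_k)$ is the conditional probability that $Y_k\ne i$. The event $\{m\ge k\}$ is decided before $Y_k$ is seen, and $\mathbb E_\nu'[m]\le\overline{\mathbb E}[N]<\infty$. We may thus sum over $k$ to get

$$\mathbb E_\nu'[L_\nu]\le B+a\Delta+b\,\overline{\mathbb E}[N]+\mathbb E_\nu'[c_0F_0+c_1F_1],$$

where $F_i$ counts the indices $2\le k\le m$ with $Y_{k-1}=i\ne Y_k$. The observed flips alternate, so $c_0F_0+c_1F_1\le c_0(F_0-F_1)\le|c_0|$. Lemma 1 and $\Delta\le\overline{\mathbb E}[T]$ give the claim, with $c=B+|c_0|+1$. □

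*Proof of Proposition 3.* (i) We may assume that $\overline{\mathbb E}[T]\le(\overline\tau^0(\boldsymbol\tau)/I(\boldsymbol\tau))\log\gamma$. Then $\overline{\mathbb E}[N]\le1+\overline{\mathbb E}[T]/\min_i\tau_i$ is finite, and $\log\overline{\mathbb E}[T]\le\log\log\gamma+O(1)$. Apply Proposition 2 with $W_i=\{\tau_i\}$, $a=I(\boldsymbol\tau)/\overline\tau^0(\boldsymbol\tau)$ and $b=0$.

(ii) We may assume that $\overline{\mathbb E}[N]<\infty$. Take $u,v$ as in the definition of $G$. For a static policy with $I(\boldsymbol\tau)>0$, the value $\beta'=\overline\tau^0(\boldsymbol\tau)/I(\boldsymbol\tau)$ is feasible, and

$$1/I(\boldsymbol\tau)\ge1/I_{\max}(\beta')\ge u-v\beta'.$$

Hence $I(\boldsymbol\tau)\le(v\overline\tau^0(\boldsymbol\tau)+1)/u$, which also holds when $I(\boldsymbol\tau)=0$. Proposition 2 with $W_i=(0,\infty)$, $a=v/u$ and $b=1/u$ gives $\overline{\mathbb E}[N]\ge(u-v\beta+o(1))C(\gamma)$. Now take the supremum over $u,v$. □

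*Proof of Proposition 4.* For large $M$, put $\epsilon=1/(4\log M)$ and take

$$\lambda_0^\infty=\lambda_1^\infty=1,\qquad\lambda_0^0=\epsilon M,\qquad\lambda_1^0=(1-\epsilon)M.$$

The pre-change flip probability is $r(s)=(1-e^{-2s})/2$ in both states. By (6), we have $q_0\le\epsilon$, $q_1\ge r$, and $q_i\le Mr$ for both $i$.

*Static policies.* If $q_i(s)\ge r(s)$, then $D_i(s)\le q_i(s)\log M$. Otherwise $D_i(s)\le-\log(1-r(s))\le s$. Thus $D_0(s)\le\max\{1/4,s\}$, and

$$\pi_1^0(\boldsymbol\tau)D_1(\tau_1)\le\pi_1^0(\boldsymbol\tau)q_1(\tau_1)\log M=\pi_0^0(\boldsymbol\tau)q_0(\tau_0)\log M\le1/4.$$

It follows that $I(\boldsymbol\tau)\le1/4+\max\{1/4,\overline\tau^0(\boldsymbol\tau)\}$. If $\overline\tau^0(\boldsymbol\tau)\le I(\boldsymbol\tau)/2$, this forces $I(\boldsymbol\tau)\le1/2$. Hence $I_{\max}(1/2)\le1/2$.

*A cyclic policy.* Let $s=(\log M)/M$. As $M\to\infty$, formula (6) gives $D_0(s)\to1/4$, $\epsilon D_1(s)\to1/4$ and $D_0(1)\to-\log(1-r(1))$, while $D_1(1)$ stays bounded. Equal waiting times have stationary law $(1-\epsilon,\epsilon)$, so

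$$I(s,s)\to\tfrac12,\qquad I(1,1)\to\log\frac2{1+e^{-2}}>\tfrac12.$$

In particular, $\beta=1/2$ is feasible for large $M$.

The agent measures at time $1$ and then repeats the waiting times $s,s,s,1$. One cycle has length $\ell=1+3s$ and stationary information $\mathcal I=3I(s,s)+I(1,1)$. Fix $M$ so large that $\mathcal I>2\ell$.

Let $Z_j$ be the log-likelihood ratio of the four measurements of cycle $j$, given the preceding one. The agent uses the Shiryaev–Roberts rule, stopping after the first cycle $n$ for which

$$R_n:=\sum_{k\le n}e^{Z_k+\dots+Z_n}\ge\gamma.$$

Under $\mathbb P_\infty$, $R_n-n$ is a martingale with mean zero. By optional stopping, the expected number of cycles is at least $\gamma$. Since $\ell>1$, we get $\mathbb E_\infty[T]\ge\gamma$.

Under $\mathbb P_\nu$, let $k$ be the first cycle that starts at or after $\nu$. The agent has stopped by the time $Z_k+\dots+Z_n$ reaches $\log\gamma$. Let $f(i)$ be the mean of $Z_j$ for a post-change cycle starting in state $i$, so that $\sum_i\pi_i^0f(i)=\mathcal I$. Put $h=(f-\mathcal I)/(1-e^{-M\ell})$, and let $U_n$ be the state at the end of cycle $n$. Since $h$ has stationary mean zero, (6) gives $\mathbb E_\nu[h(U_n)\mid U_{n-1}]=e^{-M\ell}h(U_{n-1})$ for $n\ge k$. Hence

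$$\sum_{j=k}^n(Z_j-\mathcal I)+h(U_n),\qquad n\ge k-1,$$

is a martingale. Both $Z_j$ and $h$ are bounded. Optional stopping therefore bounds the expected number of post-change cycles by $\mathcal I^{-1}\log\gamma+O(1)$, uniformly in $\nu$ and in the pre-change history. Thus

$$\overline{\mathbb E}[T]\le\frac{\ell}{\mathcal I}\log\gamma+O(1),\qquad\overline{\mathbb E}[N]\le\frac4{\mathcal I}\log\gamma+O(1).$$

Since $\ell/\mathcal I<1/2$ and $4/\mathcal I<2$, the claim follows. □
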